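# The critical batch size for recursive conditional density estimation under censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f(t|x)$ be the conditional density of a right-censored lifetime given a covariate in $\mathbb R^d$. Slaoui and Khardani (2020) estimate it recursively, with mean squared error of order $n^{-4/(d+5)}$, and suggest computing the censoring weights separately in each batch of data. We determine how small the batches can be, assuming second-order smoothness and a known lower bound $p$ on the probability of remaining at risk. There is a sharp threshold at $\kappa^*\log n$. Above it, suitable batchwise weights reproduce, to first order, the recursion that knows the censoring law. Below it, every estimator that adds up batchwise contributions loses a power of $n$. If the law may vary between batches, so does every estimator whatever. For $p\ge1/13$,
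$$\kappa^*=\frac{2}{(d+5)\log\frac{1+\sqrt p}{1-\sqrt p}}.$$
We also give a variational formula for the minimax exponent for every $p$, the asymptotics of $\kappa^*$ as $p\to0$, and the exponential rate of the least possible bias of a survival estimator.

*Key words and phrases.* Censored data, conditional density, recursive kernel estimators, minimax lower bound, Kaplan–Meier estimator, Chebyshev polynomials.

## 1. Introduction

This paper asks how many censored observations a recursive estimator must handle together. Let $T$ be a lifetime, $C$ a censoring time and $X\in\mathbb R^d$ a covariate. One observes $X$, $Y=\min(T,C)$ and $\delta=\mathbb 1\{T\le C\}$.

Extending Khardani and Semmar (2014), Slaoui and Khardani (2020) estimate $f(t|x)$ by a stochastic approximation algorithm in which each uncensored observation carries an inverse Kaplan–Meier weight. These weights depend on the whole sample. Their Section 3.1 therefore splits the data into two batches, gives each its own weights and bandwidth, and combines the results linearly. Repeating this device would let the user discard every batch after reading it. The obstacle is that the bias of the weights does not average out over batches.

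The bias of the Kaplan–Meier estimator has been studied by Gill (1980), Zhou (1988) and Stute (1994). With $m$ observations and at-risk probability at least $p$, it is at most $(1-p)^m$. These results concern one estimator and do not say what is best possible. For identically distributed data, one-pass estimators that pool the at-risk function over the stream are treated by Musta and Patilea (2026). Such pooling is in general inconsistent when the laws of both $T$ and $C$ vary between batches.

The closest methods come from functional estimation. Wu and Yang (2019) use Chebyshev polynomials to reduce bias in support size estimation. Lee and Weidner (2021) replace inverse propensity scores by polynomials in small covariate cells, and Zeng et al. (2024) use polynomial approximation to prove lower bounds for treatment effects with many cells. We take from Polyanskiy, Suresh and Wu (2017) and Polyanskiy and Wu (2019) the idea of studying a bias–variance problem by complex analysis, and we use a duality theorem from the latter paper.

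Two further difficulties arise here. A censoring weight depends on a continuum of inverse probabilities, which must all be estimated from the same small batch. Moreover, weights with very small bias have exponentially large variance, and this multiplies the variance of the kernel. We show that the first difficulty costs nothing in the exponent. We handle the second by using different weights at each dyadic bandwidth, in the spirit of multilevel Monte Carlo (Giles, 2008). The weights are built so that the differences between bandwidths stay small even when the censoring law has no smoothness.

Our first aim is to prove a lower bound on the batch size, and our second is to attain it. Section 2 presents the estimators, and Section 3 the assumptions and results. Section 4 compares the threshold with the needs of Kaplan–Meier weights. Section 5 contains the proofs, and Section 6 concludes.

## 2. Presentation of estimates

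Fix $d\ge1$, $x\in\mathbb R^d$ and $0<t<\tau$, and put $h_0=\min(1,t,\tau-t)$. Write $O=(X,Y,\delta)$, $\bar G(u)=\mathbb P(C\ge u)$ and
$$g_h(O)=\delta\,h^{-d-1}K_0\Big(\frac{X-x}h\Big)K_1\Big(\frac{Y-t}h\Big).$$

The stream $O_1,O_2,\dots$ is cut into consecutive batches of nonrandom sizes. Each batch has a law for $(X,T,C)$, and given these laws all observations are independent. For stepsizes $\beta_i$ and bandwidths $h_i\le h_0$, the recursion with known censoring law is
$$\tilde f_i=(1-\beta_i)\tilde f_{i-1}+\beta_i\tilde Z_i,\qquad \tilde Z_i=g_{h_i}(O_i)/\bar G(Y_i),\qquad\tilde f_0=0,\tag{2.1}$$
where $\bar G$ is that of the batch of $O_i$. This is equation (3.9) of Slaoui and Khardani, from which they derive their bias, variance and limit law. A *batchwise recursion* is
$$\check f_i=(1-\beta_i)\check f_{i-1}+\beta_i\check Z_i,\qquad\check f_0=0,\tag{2.2}$$
where $\check Z_i$ is computed from the batch containing $O_i$ alone. Both recursions estimate the joint density $f(x,t)$. To estimate $f(t|x)$, one divides by a recursive kernel estimator $\hat f_n(x)$ of the density of $X$.

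For the lower bounds we take $N$ batches of size $m$, so $n=Nm$. An estimator is *additive* if it has the form
$$\sum_{j=1}^NA_j\big(X_1,\dots,X_n;\ (Y_i,\delta_i)_{i\in\text{batch }j}\big)\tag{2.3}$$
with measurable $A_j$. This covers (2.2), with nonrandom stepsizes and any weights and bandwidths selected within batches, divided by any function of the covariates.

## 3. Assumptions and main results

Fix $p\in(0,1)$ and a constant $B$, sufficiently large in terms of $d,t,\tau,p$. Let $\mathcal P$ be the set of laws of $(X,T,C)$ on $\mathbb R^d\times[0,\infty)^2$ satisfying A1–A3. Assumption A4 is in force throughout.

**A1:** $C$ is independent of $(X,T)$, and $\mathbb P(Y\ge\tau)\ge p$.

**A2:** The density of $(X,T)$ on $\mathbb R^d\times[0,\tau]$ and the density of $X$ are $C^2$, with derivatives of orders $0,1,2$ bounded by $B$. Also $f(x)\ge1/B$.

**A3:** On $[0,\tau]$, the density of $T$ is bounded by $B$ and is $B$-Lipschitz.

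**A4:** $K_0$ and $K_1$ are bounded and even and have integral one. $K_1$ vanishes outside $[-1,1]$, and $\int(1+|u|^2)|K_0(u)|\,du<\infty$.

*Discussion of the assumptions.* A1 and A2 are uniform versions of conditions of Slaoui and Khardani. A3 is additional, but follows from A2, with another constant, when $X$ is bounded. No regularity is asked of the law of $C$.

We consider two minimax quadratic risks.

- $\mathcal R_n^{\rm add}$ is the minimax risk for $f(t|x)$ among additive estimators, when the data are i.i.d. with law in $\mathcal P$.
- $\mathcal R_n$ is the minimax risk among **all** estimators, when the batch laws are drawn independently from an unknown distribution $\Pi$ on $\mathcal P$. The target is still the conditional density for one individual, namely $\int f_P(x,t)\,d\Pi\big/\int f_P(x)\,d\Pi$.

**Definition 3.1.** For $z\in\mathbb C$ and $D\ge0$, let
$$Q_p(z)=\frac12\log\inf_{p\le\mu<1}\Big\{\frac{|z|^2}{\mu}+\frac{|1-z|^2}{1-\mu}\Big\},$$
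$$W_p(D)=\sup\big\{\varphi(0):\ \varphi\text{ subharmonic on }\mathbb C,\ \varphi\le0\text{ on }[p,1],\ \varphi\le D+Q_p\big\}.$$
For $\kappa>0$, put $\mathcal E_p(\kappa)=2\kappa\,W_p\big(1/(2\kappa)\big)$.

By Lemma 5.1, $\mathcal E_p$ is an increasing homeomorphism of $(0,\infty)$. Define $\kappa^*=\kappa^*(p,d)$ and $c_p$ by
$$\mathcal E_p(\kappa^*)=\frac4{d+5},\qquad c_p=\log\frac{1+\sqrt p}{1-\sqrt p}.$$

**Theorem 3.2** (Equivalence with known censoring). *Let $\kappa>0$ and $0<a\le1/(d+5)$ satisfy $4a<\mathcal E_p(\kappa)$. Assume $h_i\asymp i^{-a}$ and $i\beta_i\to\beta_0\in(2a,\infty)$. Assume also that, for each $i$, the batch containing $O_i$ has size at least $\kappa\log i$. Then there is a batchwise recursion such that*
$$\mathbb E(\check f_n-\tilde f_n)^2=o(n^{-4a}),\tag{3.1}$$
*uniformly over such partitions and over all sequences of batch laws in $\mathcal P$.*

**Theorem 3.3** (Exact exponent). *If $m/\log n\to\kappa\in(0,\infty)$, then both $\mathcal R_n^{\rm add}$ and $\mathcal R_n$ are*
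$$n^{-\min\{4/(d+5),\ \mathcal E_p(\kappa)\}+o(1)}.$$
*If $\kappa>\kappa^*$, both are of exact order $n^{-4/(d+5)}$.*

Thus for $\kappa<\kappa^*$ the rate of Slaoui and Khardani is missed by a power of $n$. For $\kappa>\kappa^*$, Theorem 3.2 applies with $a=1/(d+5)$, so the leading constant of the mean squared error and the limit law of (2.1) are preserved as well.

**Theorem 3.4** (Value of the threshold).

1. *For all $p$, $\kappa^*\ge2/((d+5)c_p)$, with equality if $p\ge1/13$.*
2. *If $0<\xi<\pi/\sqrt{\pi^2+4}$, then*
$$\lim_{p\to0}\mathcal E_p\Big(\frac{\xi^2}{\pi^2p}\Big)=\frac4\pi\int_0^\xi\sqrt{1-s^2}\,ds.$$
*Hence $\kappa^*\sim\xi_d^2/(\pi^2p)$ as $p\to0$, where $\int_0^{\xi_d}\sqrt{1-s^2}\,ds=\pi/(d+5)$.*

The constant $c_p$ has a meaning of its own.

**Proposition 3.5** (Least bias of a survival estimator). *With the infimum taken over all real-valued statistics of $m$ i.i.d. observations,*
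$$\inf_A\sup_{P\in\mathcal P}\big|\mathbb E_PA-P(T\ge t)\big|=\Big(\frac{1-\sqrt p}{1+\sqrt p}\Big)^{m+o(m)}.$$

## 4. Comparison with Kaplan–Meier weights

The following example also gives the lower bounds. Let $\psi_0,\dots,\psi_3$ be smooth densities with compact supports in $(0,t/2)$, $(t/2,\tau)$, $(\tau,\tau+1)$ and $(\tau+1,\tau+2)$ respectively, with $\psi_1(t)>0$. Under $P_{\mu,\eta}$, the variables $X,T,C$ are independent, and
$$X\sim\mathcal N(x,I_d),\qquad T\sim\frac\eta\mu\psi_1+\Big(1-\frac\eta\mu\Big)\psi_2,\qquad C\sim(1-\mu)\psi_0+\mu\psi_3.\tag{4.1}$$
For small $\eta>0$ and $\mu\in[p+\eta,1]$, this law is in $\mathcal P$, and $f(t|x)=\eta\psi_1(t)/\mu$.

Let $M$ be the number of uncensored observations in a batch of size $m$. The true weight of each of them is $1/\mu$. Its Kaplan–Meier weight is $m/M$, and its modified weight (Lo, Mack and Wang, 1989), used by Slaoui and Khardani, is $(m+1)/(M+1)$. Given one uncensored observation, $M-1$ is binomial $(m-1,\mu)$. The two weights therefore multiply the mean of (2.1) by, respectively,
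$$1-(1-\mu)^m\qquad\text{and}\qquad1-\frac{(1-\mu)\{1-(1-\mu)^m\}}{m\mu}.$$

Take $a=1/(d+5)$. With modified weights, (3.1) requires $m/n^{2/(d+5)}\to\infty$. With Kaplan–Meier weights, taking $\mu$ close to $p$ shows that it requires
$$\kappa\ge\kappa_{\rm KM}=\frac{2}{(d+5)\log(1/(1-p))}.$$
For $d=1$, the formulas give the following values.

| $p$ | $1/2$ | $1/4$ | $1/10$ | $p\to0$ |
|---|---|---|---|---|
| $\kappa^*$ | 0.189 | 0.303 | 0.509 | $0.031/p$ |
| $\kappa_{\rm KM}$ | 0.481 | 1.159 | 3.164 | $0.333/p$ |

## 5. Proofs

Constants implied by $\lesssim$ and $O(\cdot)$ do not depend on the laws, the batch sizes or the bandwidth. A function $\varphi$ satisfying the constraints of Definition 3.1 is called a *competitor*.

Minimizing over $\mu$ gives
$$e^{Q_p(z)}\ge|z|+|1-z|\ge\max(1,|z|).\tag{5.1}$$
The first inequality is an equality when $|z|\ge p(|z|+|1-z|)$. Otherwise the infimum is attained at $\mu=p$. Hence $Q_p$ is continuous and $Q_p(z)-\log|z|$ has a finite limit at infinity, so $Q_p$ is uniformly continuous.

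**Lemma 5.1.** *We have $W_p(D)\le c_p$, with equality for $D\ge D_p:=\log\frac{2(1+p)}{1-p}$. The map $D\mapsto W_p(D)/D$ is continuous and strictly decreasing from $\infty$ to $0$.*

**Lemma 5.2.** *Let $0<b<\min(W_p(D),D)$ and $v=D-b$. There are an integer $L\ge1$ and reals $a_0=1,a_1,\dots,a_L$ with the following property. Put $b_k(\mu)=\binom Lk\mu^k(1-\mu)^{L-k}$ and $r=\sum_ka_kb_k$. Then, on $[p,1]$,*
$$|r|\le\tfrac12e^{-bL},\qquad\Big(\sum_ka_k^2b_k\Big)^{1/2}\le\tfrac12e^{vL}.$$

### 5.1. Proof of Lemma 5.1

The Green function $\mathcal G$ of $\mathbb C\setminus[p,1]$ with pole at infinity satisfies
$$\cosh\mathcal G(z)=\frac{|z-p|+|z-1|}{1-p},\qquad\mathcal G(0)=c_p.$$
Every competitor is at most $\log|z|+O(1)$ at infinity, and hence at most $\mathcal G$ by the maximum principle. Since $|z-p|+|z-1|\le(1+p)(|z|+|1-z|)$, we have $\mathcal G\le D_p+Q_p$. So $\mathcal G$ is itself a competitor when $D\ge D_p$.

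Convex combinations of competitors show that $W_p$ is concave. The competitor $\frac12\log(|1-z|^2/(1-p))$ shows that $W_p(0)>0$. These facts and the boundedness of $W_p$ give the last assertion. ∎

### 5.2. Proof of Lemma 5.2

We use the one-variable case of the extension theorem of Ohsawa and Takegoshi (1987). If $\phi$ is subharmonic on $\mathbb C$ and $\phi(0)>-\infty$, there is an entire $F$ with $F(0)=1$ and
$$\int_{\mathbb C}|F|^2e^{-\phi}(1+|z|^2)^{-2}\le c_0e^{-\phi(0)},$$
where $c_0$ is an absolute constant.

Take a competitor with $\varphi(0)=b+2\epsilon$, $\epsilon>0$, and apply this to $\phi=2(L-2)\varphi$. Fix a radius so small that $\varphi\le\epsilon$ within that distance of $[p,1]$, and $Q_p$ changes by at most $\epsilon$ over that distance. The mean value inequality for $|F|^2$ on discs of this radius, together with (5.1), gives
$$|F|\lesssim e^{-(b+\epsilon)L}\ \text{ on }[p,1],\qquad|F|\le V e^{LQ_p}\ \text{ on }\mathbb C,\qquad V\lesssim e^{(v-\epsilon)L},$$
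with constants independent of $L$. Thus $F$ is a polynomial of degree at most $L$. The real polynomial $r(z)=\frac12(F(z)+\overline{F(\bar z)})$ obeys the same bounds. Write $r=\sum a_kb_k$, so that $a_0=r(0)=1$.

For $\mu\in[p,1)$,
$$\Big|\sum_ka_k\binom Lkw^k\Big|^2=\Big|(1+w)^Lr\Big(\frac w{1+w}\Big)\Big|^2\le V^2\Big(\frac{|w|^2}\mu+\frac1{1-\mu}\Big)^L.$$
Parseval's identity on the circle $|w|^2=\mu\vartheta/((1-\mu)(1-\vartheta))$ yields $\sum a_k^2b_k(\mu)b_k(\vartheta)\le V^2$. Integrating over $\vartheta\in(0,1)$ gives $\sum a_k^2b_k(\mu)\le(L+1)V^2$, which extends to $\mu=1$ by continuity. Now take $L$ large. ∎

When $D\ge D_p$, one can simply take for $r$ the Chebyshev polynomial of $[p,1]$, normalized by $r(0)=1$.

### 5.3. Construction of the weights

Fix $b,v,L,r$ as in Lemma 5.2. Consider power series $\Phi_z(y)=\sum_k\Phi_k(y)z^k$ whose coefficients depend on $P\in\mathcal P$ and on a parameter $y$. Call such a series *admissible* if:

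1. it is holomorphic in $|z|<e^b$ and bounded there, uniformly in $P$ and $y$;
2. each $\Phi_k(y)$ has a jointly measurable unbiased estimator $A_k(y;O_1,\dots,O_k)$, not depending on $P$, and
$$\|\Phi\|:=\sum_ke^{-vk}\sup_{P,y}\|A_k\|_2<\infty.$$

The power of $z$ thus counts the observations used. By Cauchy's inequalities,
$$\big|\mathbb E(A_0+\dots+A_k)-\Phi_z|_{z=1}\big|\lesssim e^{-bk},\qquad\|A_0+\dots+A_k\|_2\lesssim e^{vk}.\tag{5.2}$$

Sums of admissible series are admissible. So are products: estimating the factors from disjoint observations gives $\|\Phi\Psi\|\le\|\Phi\|\|\Psi\|$. Consequently $e^\Phi$ is admissible when $\Phi$ is admissible and has no constant term. Finally, if $\chi$ is a known bounded function, then $z\,\mathbb E[\delta\chi(y,Y)\Phi_z(Y)]$ is admissible, by using one further observation for $(Y,\delta)$.

On $[0,\tau]$, let $S(u)=\mathbb P(T\ge u)$ and $H=S\bar G\in[p,1]$, and let $\lambda$ be the hazard rate of $T$. By A1 and A3, $\lambda$ is bounded and Lipschitz. Also $\mathbb P(Y\in du,\delta=1)=\lambda H\,du$. With the polynomial $q(\mu)=(1-r(\mu))/\mu$, put
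$$\pi_z(u)=\frac{z^Lq(H(u))}{1-z^Lr(H(u))},\qquad\rho_z(u)=zH(u)\pi_z(u).$$
The number of $L$ observations with $Y\ge u$ is binomial $(L,H(u))$. By Lemma 5.2, $z^Lr(H(u))$ therefore has norm at most $1/2$, and modulus at most $1/2$ on the disc. Expanding the geometric series shows that $\pi_z$ and $\rho_z$ are admissible. At $z=1$ they equal $1/H$ and $1$.

For $|y|,|y'|\le h_0$, define
$$\omega_z(y)=\rho_z(t+y)\rho_z(t-y),\qquad\Lambda_z=\int_0^t\lambda\rho_z,\qquad I_z(y)=\int_0^y\lambda(t+u)\omega_z(u)\,du,$$
$$\Xi_z(y,y')=z\,e^{-\Lambda_z-I_z(y)}\,\pi_z(t+y)\,\rho_z(t-y)\,\omega_z(y').$$
All of these are admissible. Indeed, $\Lambda_z=z\mathbb E[\delta\mathbb 1\{Y\le t\}\pi_z(Y)]$, and $I_z(y)$ equals, up to the sign of $y$,
$$z\,\mathbb E\big[\delta\,\mathbb 1\{Y\text{ lies between }t\text{ and }t+y\}\,\pi_z(Y)\rho_z(2t-Y)\big].$$
At $z=1$, $\Xi_z(y,y')$ is the true weight $1/\bar G(t+y)$. The extra factors $\rho_z$, which equal one at $z=1$, make the following cancellation hold throughout the disc.

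**Lemma 5.3.** *For $2h\le h_0$ and $|z|<e^b$,*
$$\Big|\mathbb E\big[g_h(O)\,\Xi_z(Y-t,2(Y-t))\big]-\mathbb E\big[g_{2h}(O)\,\Xi_z(Y-t,(Y-t)/2)\big]\Big|\lesssim h^2.$$

*Proof.* Put $R_z=I_1-I_z$. Since $S(t+y)=e^{-\Lambda_1-I_1(y)}$,
$$\bar G(t+y)\,\Xi_z(y,y')=e^{\Lambda_1-\Lambda_z}e^{R_z(y)}\omega_z(y)\omega_z(y').$$
For $w=(w',w_0)\in\mathbb R^d\times\mathbb R$, let $K(w)=K_0(w')K_1(w_0)$ and $F_z(w)=f(x+w',t+w_0)e^{R_z(w_0)}$. The difference in the lemma equals
$$e^{\Lambda_1-\Lambda_z}\int K(w)\{F_z(hw)-F_z(2hw)\}\,\omega_z(hw_0)\,\omega_z(2hw_0)\,dw.\tag{5.3}$$
We have $R_z(y)=O(|y|)$. Since $\omega_z$ is even,
$$R_z(y)+R_z(-y)=\int_0^y\{\lambda(t+u)-\lambda(t-u)\}\{1-\omega_z(u)\}\,du=O(y^2).$$
With A2, this gives $F_z(w)+F_z(-w)-2F_z(0)=O(|w|^2)$. The factors outside the braces in (5.3) are even in $w$, so symmetrizing the integral proves the lemma. ∎

### 5.4. Proof of Theorem 3.2

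*The estimator.* Let $D=1/(2\kappa)$ and $s=(1-4a)/(2a)$, so that $s\ge(d+1)/2$. Choose $b$ with $4aD<b<\min(W_p(D),D)$, and put $v=D-b$. Choose $\theta\in(2/b,\kappa/a)$. Then $v\theta<s$, and we fix $s'\in(v\theta,s)$.

Consider an index $i$ in a batch of size $m$, and write $h=h_i$ and $y_i=Y_i-t$. Let $J$ be the largest integer with $2^Jh\le h_0$, and set
$$\ell=\lceil\log\log\log i\rceil,\qquad k_j=\ell+\lceil\theta j\log2\rceil\quad(0\le j\le J).$$
Since $\theta a<\kappa$, we have $1\le k_j\le m-1$ for all $i$ beyond a fixed $i_0$. For $i\le i_0$ put $\check Z_i=0$.

Let $\hat\Xi_k$ be the U-statistic, computed from the other $m-1$ observations of the batch, whose kernel is the estimator $A_0+\dots+A_k$ attached to $\Xi$. By (5.2) and Hoeffding's variance bound,
$$|\mathbb E\hat\Xi_k(y,y')-1/\bar G(t+y)|\lesssim e^{-bk},\qquad\operatorname{Var}\hat\Xi_k(y,y')\lesssim ke^{2vk}/m.\tag{5.4}$$
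Define
$$\check Z_i=\sum_{j<J}\Big\{g_{2^jh}(O_i)\hat\Xi_{k_j}(y_i,2y_i)-g_{2^{j+1}h}(O_i)\hat\Xi_{k_j}(y_i,y_i/2)\Big\}+g_{2^Jh}(O_i)\hat\Xi_{k_J}(y_i,0).\tag{5.5}$$
A product is read as zero when its factor $g$ vanishes. With the true weights, (5.5) telescopes to $\tilde Z_i$. Put $\Delta_i=\check Z_i-\tilde Z_i$.

*Bias.* The mean of the $j$th brace is the Taylor sum of order $k_j$, evaluated at $z=1$, of the function bounded in Lemma 5.3. By Cauchy's inequalities, it differs from the mean with true weights by $O(4^jh^2e^{-bk_j})$. The last term obeys the same bound with $j=J$, by (5.4) and $2^Jh>h_0/2$. As $b\theta>2$,
$$|\mathbb E\Delta_i|\lesssim h^2e^{-b\ell}=o(i^{-2a}).\tag{5.6}$$

*Variance.* For a function $U$ of the batch with Hoeffding decomposition $\sum_{\mathcal I}U_{\mathcal I}$, define the seminorm
$$\|U\|_{(i)}^2=\sum_{\mathcal I\ni i}|\mathcal I|\,\|U_{\mathcal I}\|_2^2+m\sum_{\mathcal I\not\ni i,\ \mathcal I\ne\emptyset}\|U_{\mathcal I}\|_2^2.$$
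For each $\mathcal I$, apply Cauchy–Schwarz separately to the indices inside and outside $\mathcal I$. For sums over one batch and any reals $e_i$, this gives
$$\operatorname{Var}\sum_ie_i\Delta_i\le2\sum_ie_i^2\|\Delta_i\|_{(i)}^2.\tag{5.7}$$

Now $\Delta_i$ is a sum of terms $g(O_i)\{\hat\Xi_k-1/\bar G(Y_i)\}$. Split each into its conditional mean $U'$ given $O_i$ and a remainder $U''$. By (5.4),
$$\|U'\|_{(i)}\lesssim\|g\|_2e^{-bk},\qquad\|U''\|_2\lesssim\|g\|_2\sqrt{k/m}\,e^{vk}.$$
The components of $U''$ have $|\mathcal I|\le k+1$. Those with $i\notin\mathcal I$ add up to the integral of $U''$ over $O_i$. By Minkowski's inequality and $\mathbb E|g|\lesssim1$, this integral has $L^2$ norm $O(\sqrt{k/m}\,e^{vk})$. Therefore
$$\|U''\|_{(i)}\lesssim ke^{vk}\big(m^{-1/2}\|g\|_2+1\big).$$
At level $j$ we have $\|g\|_2\lesssim(2^jh)^{-(d+1)/2}\le(2^jh)^{-s}$ and $k_je^{vk_j}\lesssim\ell e^{v\ell}2^{s'j}$. Summing over $j\le J$, and using $2^J\le1/h$ and $m\ge\kappa\log i$,
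$$\|\Delta_i\|_{(i)}\lesssim h^{-s}\Big\{e^{-b\ell}+\ell e^{v\ell}\big(m^{-1/2}+h^{s-s'}\big)\Big\}=o\big(i^{(1-4a)/2}\big).\tag{5.8}$$

*The recursion.* We have $\check f_n-\tilde f_n=\sum_{i\le n}e_{n,i}\Delta_i$, where $e_{n,i}=\beta_i\prod_{i<l\le n}(1-\beta_l)$. For fixed $\beta'\in(2a,\beta_0)$, $|e_{n,i}|\lesssim i^{-1}(i/n)^{\beta'}$. The indices $i\le i_0$ contribute $O(n^{-\beta'})$ in $L^2$. For the others, (5.6) bounds the mean by $o(n^{-2a})$. Independence of the batches, (5.7) and (5.8) bound the variance by $o(n^{-4a})$. All these bounds are uniform as stated. ∎

### 5.5. Proof of Theorem 3.3

*Upper bounds.* Let $a\le1/(d+5)$ satisfy $0<4a<\mathcal E_p(\kappa)$. Apply Theorem 3.2 with a slightly smaller $\kappa$, with $\beta_i=1/i$ and with $h_i=h_0i^{-a}$.

Given the batch laws $P_j$, $\tilde f_n$ estimates $N^{-1}\sum_jf_{P_j}(x,t)$ with bias $O(n^{-2a})$ and variance $O(n^{a(d+1)-1})=O(n^{-4a})$. That average has variance $O(1/N)$ under $\Pi$. The same bounds hold for $\hat f_n(x)=n^{-1}\sum_ih_i^{-d}K_0((X_i-x)/h_i)$. Hence the additive estimator $\check f_n/\max(\hat f_n(x),1/B)$ has risk $O(n^{-4a})$ in both models.

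*The bound $n^{-4/(d+5)}$.* This is the usual two-point argument. Start from independent $X\sim\mathcal N(x,I_d)$, $C>\tau$, and an exponential $T$ with $\mathbb P(T\ge\tau)>p$. Add to the joint density a small multiple of $h^2\psi((\cdot-(x,t))/h)$, where $\psi$ is smooth and compactly supported, $\psi(0)=1$, and both marginals of $\psi$ vanish. The two laws lie in $\mathcal P$, their targets differ by order $h^2$, and their $\chi^2$ divergence is $O(h^{d+5})$. Take $h=n^{-1/(d+5)}$.

It remains to prove the lower bound $n^{-\mathcal E_p(\kappa)+o(1)}$ when $\mathcal E_p(\kappa)<4/(d+5)$.

*Reduction to one batch.* Use (4.1) with $\eta=m^{-2}$ and $\mu\in[p+\eta,1]$. Give an observation type $0$, $1$ or $2$ according as $Y<t/2$, $t/2\le Y<\tau$ or $Y\ge\tau$. The types have probabilities $(1-\mu,\eta,\mu-\eta)$. The law of an observation given its type does not depend on $\mu$, so the types are sufficient in both models. Since $\eta=n^{o(1)}$, we may replace the target by $1/\mu$, or by $\int\mu^{-1}d\Pi$.

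Suppose an additive estimator has risk at most $\varrho^2$ for all $\mu$. Its conditional expectation given the types has no larger risk. It has the form $\sum_j\bar A_j$, where $\bar A_j$ is a function on $\{0,1,2\}^m$ evaluated at batch $j$. Evaluate all the $\bar A_j$ at a single batch and call the sum $A$. Then
$$|\mathbb E_\mu A-1/\mu|\le\varrho,\qquad\operatorname{Var}_\mu A\le N\sum_j\operatorname{Var}_\mu\bar A_j\le N\varrho^2.\tag{5.9}$$

For $\mathcal R_n$ we use the following case of Theorem 1 of Polyanskiy and Wu (2019). Let a family of laws on a finite set depend continuously on a parameter in a compact interval, and let $\phi$ be continuous. One observes $N$ independent draws from the mixture with unknown mixing law $\Pi$, and estimates $\int\phi\,d\Pi$. Then the sample mean of some function has maximal quadratic risk at most $8$ times the minimax risk.

Such a mean is additive. Restricting to point masses $\Pi$ gives (5.9) again, so it suffices to bound $\varrho$ in (5.9) from below.

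*The bound for one batch.* Fix $D>1/(2\kappa)$. Then $W_p(D)<D$ by Lemma 5.1, and $\sqrt N\le e^{Dm}$ for large $n$. With $\epsilon=2\varrho+p^{-1}e^{-Dm}$, (5.9) gives $(\mathbb E_\mu A^2)^{1/2}\le\epsilon e^{Dm}$.

The mean $\mathbb E_\mu A$ is a polynomial $M(\mu)$ of degree at most $m$. For complex $z$ and $\mu\in[p+\eta,1)$, Cauchy–Schwarz gives
$$|M(z)|\le\epsilon e^{Dm}\Big(\frac{|1-z|^2}{1-\mu}+\eta+\frac{|z-\eta|^2}{\mu-\eta}\Big)^{m/2}.$$
Given $\mu_0\in[p,1)$, choose $\mu$ by $1-\mu=(1-\mu_0)(1-\eta/(1-p))$. Then $\mu\ge\max(\mu_0,p+\eta)$. By (5.1), the bracket is at most
$$(1+O(\eta))\Big(\frac{|1-z|^2}{1-\mu_0}+\frac{|z|^2}{\mu_0}\Big),$$
uniformly in $z$ and $\mu_0$. Hence $|M|\le2\epsilon e^{Dm}e^{mQ_p}$ for large $m$. Since $\epsilon e^{Dm}\ge1$, the polynomial $F(z)=1-zM(z)$ satisfies
$$F(0)=1,\qquad|F|\le3\epsilon\,e^{(m+1)(D+Q_p)}\ \text{ on }\mathbb C,\qquad|F|\le\varrho\ \text{ on }[p+\eta,1].$$

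The Green function of the complement of $[p+\eta,1]$ is $O(\sqrt\eta)=O(1/m)$ on $[p,p+\eta]$. The Bernstein–Walsh inequality therefore gives
$$|F|\le c_1\varrho\quad\text{on }[p,1]\tag{5.10}$$
for a constant $c_1\ge3$. So $(m+1)^{-1}\log(|F|/(c_1\epsilon))$ is a competitor. Evaluating it at $0$ gives $c_1\epsilon\ge e^{-(m+1)W_p(D)}$. As $W_p(D)<D$, it follows that
$$\varrho^2\gtrsim e^{-2mW_p(D)}=n^{-2\kappa W_p(D)+o(1)}.$$
Let $D$ decrease to $1/(2\kappa)$. ∎

### 5.6. Proof of Theorem 3.4

*Part 1.* The inequality follows from $W_p\le c_p$. By Lemma 5.1, equality holds if $(d+5)c_p/4\ge D_p$, and hence if $\frac32c_p\ge D_p$. The difference $\frac32c_p-D_p$ has derivative
$$\frac3{2\sqrt p(1-p)}-\frac2{1-p^2}>0.$$
At $p=1/13$ it equals $0.8544\ldots-0.8472\ldots>0$.

*Part 2.* Write $\xi=\sin\phi$ with $0<\phi<\pi/2$, and set
$$c=\cot\phi,\qquad y_1=\frac{\pi c}2,\qquad y_0=\frac\pi2\sqrt{1+c^2},\qquad D=2y_0^2=\frac{\pi^2}{2\xi^2}.$$
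The hypothesis on $\xi$ means that $y_1>1$. We must show that
$$W_p(pD)/p\to\pi\{(1+c^2)\phi+c\}.\tag{5.11}$$
Indeed, the right side divided by $D$ is $\frac2\pi(\phi+\sin\phi\cos\phi)$, which is the stated integral.

**Step 1: an explicit extremal function.** On the half-strip $\Re\sigma>0$, $0<\Im\sigma<\pi/2$, the function $\coth\sigma$ takes values in the open fourth quadrant. Take $\Gamma=(c^2+\coth^2\sigma)^{1/2}$ in that quadrant too, and put
$$\zeta=\zeta_1+i\zeta_2=\sigma\Gamma,\qquad\Psi=\pi\{\sigma\Gamma^2+(1+c^2)\sigma-\coth\sigma\}.$$
Both extend continuously to the closed half-strip, with $\zeta(0)=1$ and $\Psi(0)=0$. The map $\zeta$ is monotone on each of the following pieces of the boundary.

- The half-line $\sigma\ge0$ goes onto $[1,\infty)$.
- The segment $\sigma=i\vartheta$, on which $\zeta^2=\vartheta^2(\cot^2\vartheta-c^2)$, goes from $1$ to $0$ along the real axis as $\vartheta$ rises to $\phi$, and then from $0$ to $iy_1$.
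- The upper side $\sigma=u+i\pi/2$ goes onto the curve $(u+i\pi/2)\sqrt{c^2+\tanh^2u}$. This is a smooth graph whose height increases from $y_1$ to $y_0$.

Moreover $\zeta-\sqrt{1+c^2}\,\sigma\to0$ at infinity. By the argument principle, $\zeta$ maps the half-strip conformally onto the part of the first quadrant below this graph.

On that region let $U(\zeta)=\Im\Psi$. Differentiation gives $\Psi'=2\pi\Gamma\zeta'$, that is,
$$\partial_2U+i\,\partial_1U=2\pi\Gamma.$$
So $U$ decreases in $\zeta_1$ and increases in $\zeta_2$. Its boundary behaviour is as follows.

- On $[1,\infty)$, $U=0$.
- On $(0,1)$ and $(0,iy_1)$, its normal derivative vanishes.
- On the graph, $U$ and its gradient agree with those of $D+2\zeta_2^2$.
- $U(0)=\Im\Psi(i\phi)$ is the right side of (5.11).

Extend $U$ by $D+2\zeta_2^2$ above the graph, and then evenly in both coordinates. Let $\Omega$ be the region between the upper and lower graphs, with the real rays $|\zeta_1|\ge1$ removed. Then $U$ is continuous and nonnegative, and it is harmonic in $\Omega$ by reflection. It is subharmonic on $\mathbb C$, because it is $C^1$ across the graphs and attains its minimum on the rays.

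On $(0,iy_1)$ we have $\partial_2U=2\pi\zeta_2/\vartheta\ge4\zeta_2$, so $U\le D+2\zeta_2^2$ there. Since $U$ is nonincreasing in $|\zeta_1|$, this inequality holds everywhere.

**Step 2: lower bound in (5.11).** Let $\alpha=\arcsin\sqrt p$ and $z=\sin^2(\alpha\zeta)$. Then $|z|+|1-z|=\cosh(2\alpha\zeta_2)$, and $[1,\pi/(2\alpha)]$ is mapped onto $[p,1]$.

Replace $U$ on $|\zeta_2|\ge y_0$ by its tangent continuation $4y_0|\zeta_2|$. The resulting function $U_0$ is still subharmonic, and $U_0\le D+\chi(|\zeta_2|)$, where $\chi(0)=0$ and $\chi'(y)=4\min(y,y_0)$. Put
$$U_1(\zeta)=\max_{k\in\mathbb Z}U_0(\zeta+k\pi/\alpha).$$
By monotonicity in $|\zeta_1|$, this is locally a maximum of two terms. It is even and periodic, so it defines a continuous function of $z$. That function is subharmonic, the branch values $0$ and $1$ being removable, and it vanishes on $[p,1]$.

Let $\gamma=\min\{p,\ \alpha\tanh(2\alpha y_0)/(2y_0)\}$, so that $\gamma\sim p$. Concavity of $\tanh$ gives $\gamma\chi(y)\le\log\cosh(2\alpha y)$. By (5.1), $\gamma U_1$ is a competitor for $W_p(pD)$. Hence $W_p(pD)\ge\gamma U(0)$.

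**Step 3: upper bound in (5.11).** Let $\varphi$ be a competitor for $W_p(pD)$, and put $\varphi^*(\zeta)=\alpha^{-2}\varphi(\sin^2\alpha\zeta)$. Since $y_1>1$, for small $\alpha$ and $|\zeta_2|\ge y_1$ we have
$$|\tan\alpha\zeta|\ge\tanh(\alpha y_1)\ge\tan\alpha.$$
The first inequality of (5.1) is then an equality, so $\varphi^*\le D+2\zeta_2^2$ for $|\zeta_2|\ge y_1$. By periodicity and the maximum principle, $\varphi^*\le2D$ for $|\zeta_2|\le y_0$.

Put $\ell=\pi/(2\alpha)$ and $\nu=\pi/(3y_0)$. On $\Omega\cap\{|\zeta_1|<\ell\}$, the function $\varphi^*-U$ is subharmonic. It is at most $2D$ on the vertical ends and at most $0$ on the rest of the boundary. It is therefore dominated by the harmonic function $4D\cosh(\nu\zeta_1)\cos(\nu\zeta_2)/\cosh(\nu\ell)$. At the origin this gives
$$W_p(pD)\le\alpha^2\{U(0)+4D/\cosh(\nu\ell)\},$$
which completes the proof of (5.11).

Finally, $\xi_d\le\xi_1=0.553\ldots<\pi/\sqrt{\pi^2+4}$. The asymptotics of $\kappa^*$ follow from the monotonicity of $\mathcal E_p$. ∎

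### 5.7. Proof of Proposition 3.5

Given $0<b<c_p$, take $D>\max(D_p,c_p)$ in Lemma 5.2. The series $e^{-\Lambda_z}$ of Section 5.3 is admissible and equals $S(t)$ at $z=1$. By (5.2), some statistic of $m$ observations has bias $O(e^{-bm})$.

Conversely, under (4.1) with $\eta=m^{-2}$, we have $1-S(t)=\eta\mu^{-1}\int_0^t\psi_1$, and the integral is positive. A statistic with bias at most $\epsilon$ thus gives a polynomial $M$ of degree at most $m$ with $|M(\mu)-1/\mu|\lesssim m^2\epsilon$ on $[p+\eta,1]$. As in (5.10), $F=1-zM$ is $O(m^2\epsilon)$ on $[p,1]$. The Bernstein–Walsh inequality gives $1=F(0)\lesssim m^2\epsilon\,e^{(m+1)c_p}$. ∎

## 6. Conclusion

Under A1–A4, the batchwise scheme of Slaoui and Khardani can be run with batches of size $(\kappa^*+\epsilon)\log n$ at no first-order cost, once its weights are replaced by those in (5.5). Only the current batch and the running estimates need to be stored. With batches of size $(\kappa^*-\epsilon)\log n$, no additive estimator keeps the rate, and no estimator at all keeps it when the laws vary between batches.

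The results are pointwise and asymptotic, and the weights use the lower bound $p$. We make no claim about the arithmetic cost of the U-statistics or their behaviour in small samples.
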